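\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}

\begin{document}

\title{A Feasible Necessary and Sufficient Invertibility Condition for Smooth Observation-Driven Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The invertibility of an observation-driven filter is usually checked through contraction conditions that are only sufficient. We show that a conditional contraction condition is necessary and sufficient, where invertibility means exponential forgetting of every initial value that does not depend on future data. The result holds for stationary and ergodic data and for smooth filters of any finite dimension that satisfy a drift condition and a logarithmic moment condition and have an almost everywhere nonsingular Jacobian. Under the same assumptions we construct an estimated region that eventually lies inside the true invertibility region and, for a small enough tolerance, eventually contains any given compact subset of it. A grid maximum likelihood estimator on this region is strongly consistent under integrability and identifiability conditions. For filters with a compact state space, bounded derivatives and no lags, we obtain finite-sample confidence bounds under geometric $\beta$-mixing and a bound $\kappa$ on the mutual information between past and future. With $n$ observations they detect invertibility when $\kappa$ is below a small multiple of $\log n$. A Student's $t$ location filter shows that this order cannot be improved.
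\end{abstract}

\section{Introduction}

In an observation-driven model, a time-varying parameter is computed recursively from past data. GARCH models and the score-driven models of \cite{ckl} and \cite{harvey} are the leading examples. The recursion has to be started somewhere, and the filter is called invertible when the effect of the initial value dies out. Without invertibility, the likelihood and the forecasts depend on an arbitrary choice.

The standard sufficient condition is due to \cite{elton} and \cite{bougerol}, and it was brought to likelihood theory by \cite{sm}. It requires the Lipschitz coefficient of the update, or of one of its iterates, to have a negative expected logarithm. This expectation is taken under the unknown law of the data. \cite{win} and \cite{bgkw} therefore replace it by a sample average, and the latter paper also gives confidence bounds for the parameter region where the one-step condition holds. That region is in general only a part of the true invertibility region. Two questions remain: what is the true region when the model may be misspecified, and can it be learned from the data?

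Sharper conditions are known under more structure. For correctly specified EGARCH and VGARCH models, \cite{sorokin} shows that a nonzero Lyapunov exponent along the true path decides invertibility by its sign. For independent random maps, conditions with the supremum over states outside the expectation go back to \cite{kaijser}, and \cite{newman} and \cite{bm} characterize stable synchronization and contraction on average. For dependent maps, the closest work is \cite{dt}. They show that contraction in conditional $L^p$ norm is sufficient when one constant below unity works for almost every past. We know of no earlier necessary and sufficient condition for general smooth filters driven by stationary and ergodic data, and of no estimator of the corresponding region.

We answer both questions for filters that satisfy the smoothness, drift and nonsingularity conditions of Section~\ref{s:inv}. Theorem~\ref{t:iff} shows that the filter forgets exponentially every initial value based on past data if and only if some iterate satisfies a conditional contraction condition. Theorem~\ref{t:region} shows that this condition can be checked from one sample path, up to a fixed tolerance, with no mixing assumption and no model for the data. Consistency of a grid maximum likelihood (ML) estimator follows as an application.

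Confidence bounds need more than estimation does. For compact filters with bounded derivatives and no lags, Theorem~\ref{t:conf} gives finite-sample bounds under geometric $\beta$-mixing and a bound on the information that the past carries about the future. Theorem~\ref{t:lower} shows that the information bound cannot be dropped, even for $1$-dependent data, and that the required sample size can be exponential in it.

Section~\ref{s:mot} explains why existing diagnostics do not identify the true region. Section~\ref{s:inv} gives the exact condition, Section~\ref{s:ml} treats estimation and Section~\ref{s:conf} confidence bounds. Examples are in Section~\ref{s:ex}, final comments in Section~\ref{s:end} and proofs in the Appendix.

\section{Motivation}\label{s:mot}

Let $\psi(u)=u/(1+u^2)$ and consider the filter
\begin{equation}\label{e:ex}
\hat f_{t+1}=-400+1000\,\psi(y_t-\hat f_t).
\end{equation}
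This is the Student's $t$ location filter of \cite{hl}, with coefficients chosen to make the calculations short. Suppose that the data lie in $[0,2]$. The filter then has a stable path in $[-500,-300]$, which attracts every path that ever leaves $(-12,12)$. It may also have an unstable path in $[0,1]$. Along that path the derivative of the update exceeds $333$ in absolute value, so the condition of \cite{bougerol} fails for every iterate.

In Section~\ref{s:ex} we construct two kinds of data for which both paths exist. For the first kind, the unstable path can only be located by looking at future observations, and the filter is invertible. For the second kind, a fixed initial value falls on it with positive probability, and the filter is not invertible. Lipschitz coefficients signal instability in both cases. The Lyapunov exponent along the stable path signals stability in both cases. An exact condition must therefore measure the worst instability that can be found \emph{from the past alone}.

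\section{Exact invertibility of observation-driven filters}\label{s:inv}

Let $\{y_t\}_{t\in\mathbb Z}$ take values in a Polish space, and write $Y_t=(y_t,\dots,y_{t-k})$ and $y^{t-1}=(y_{t-1},y_{t-2},\dots)$. The filter is
\begin{equation}\label{e:filter}
\hat f_{t+1}(\theta)=\phi(\hat f_t(\theta),Y_t,\theta),\qquad t\ge0.
\end{equation}
The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. The state lies in a closed convex set $\F\subseteq\mathbb R^d$ with nonempty interior, and after a translation we may assume $0\in\F$. We write $\dot\phi=\partial\phi/\partial f$, and use the Euclidean norm $|\cdot|$ and the operator norm $\|\cdot\|$. Our conditions are as follows.

\begin{description}
\item[R1:] The process $\{y_t\}_{t\in\mathbb Z}$ is stationary and ergodic.
\item[R2:] The functions $\phi$ and $\dot\phi$ are jointly continuous. There are $b\in[0,1)$ and a measurable function $M\ge1$ with $E\log M(Y_0)<\infty$ such that, for all arguments,
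\begin{gather*}
|\phi(f,Y,\theta)|\le b|f|+M(Y),\qquad \|\dot\phi(f,Y,\theta)\|\le M(Y),\\
\|\dot\phi(f,Y,\theta)-\dot\phi(f',Y,\theta)\|\le M(Y)|f-f'|.
\end{gather*}
\item[R3:] For each $\theta$, almost surely, $\det\dot\phi(f,Y_0,\theta)\ne0$ for Lebesgue almost every $f\in\F$.
\end{description}

Condition \textbf{R1} allows arbitrary misspecification. Condition \textbf{R2} prevents the filter from exploding but imposes no contraction, and $b$ and $M$ can be read off the model. Condition \textbf{R3} is needed only for necessity. It excludes updates that send a whole set of states exactly onto an unstable path.

A random variable is \emph{predictable} at time $t$ if it is a measurable function of $y^{t-1}$. We say that the filter is \textbf{invertible} at $\theta$ if there is a measurable function $h$ such that $\tilde f_t(\theta)=h(y^{t-1})$ satisfies
\begin{equation}\label{e:def}
\limsup_{t\to\infty}t^{-1}\log|\hat f_t(\theta)-\tilde f_t(\theta)|<0\quad\text{a.s.}
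\end{equation}
for every predictable initial value $\hat f_0(\theta)\in\F$. This covers constants and values computed from a pre-sample. The \emph{true invertibility region} $\Theta_I$ is the set of all such $\theta$.

Put $M_t=M(Y_t)$ and
\[
R_t=\sum_{j\ge0}b^j(M_{t-1-j}+1),\qquad K_t=\{f\in\F:|f|\le R_t\}.
\]
The series converges a.s., and \textbf{R2} gives $|\hat f_{t+1}|-R_{t+1}\le b(|\hat f_t|-R_t)-1$. Hence a path in $K_t$ moves to $K_{t+1}$, and a path started at $x$ at time $0$ lies in $K_t$ for all $t\ge|x|$.

Now start two paths $x_s$ and $x'_s$ of (\ref{e:filter}) at time $t$ from a pair $z=(x,x')\in\F^2$. They satisfy
\[
x_{s+1}-x'_{s+1}=J_s(x_s-x'_s),\qquad J_s=\int_0^1\dot\phi\big(x'_s+u(x_s-x'_s),Y_s,\theta\big)\,du.
\]
Their separation rate over $m$ steps is
\[
\lambda_{m,t}(z,\theta)=\max\big\{-1,\ m^{-1}\log\|J_{t+m-1}\cdots J_t\|\big\}.
\]
The floor ensures integrability, since $-1\le\lambda_{m,t}\le m^{-1}\sum_{j<m}\log M_{t+j}$. Let $E_t$ denote expectation under a regular conditional law given $y^{t-1}$, and define
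\begin{equation}\label{e:gamma}
\gamma_m(\theta)=E\Big[\sup_{z\in K_0^2}E_0\,\lambda_{m,0}(z,\theta)\Big],\qquad \gamma(\theta)=\inf_{m\ge1}\gamma_m(\theta).
\end{equation}
We call $\gamma_m(\theta)<0$ the \emph{conditional contraction condition} of order $m$. The worst pair is chosen after the past is revealed but before the next $m$ observations are.

\begin{theorem}\label{t:iff}
Let \textbf{R1} and \textbf{R2} hold.
\begin{enumerate}
\item[(i)] If $\gamma(\theta)<0$, the filter is invertible at $\theta$, and the left side of (\ref{e:def}) is at most $\gamma(\theta)$.
\item[(ii)] If \textbf{R3} also holds and the filter is invertible at $\theta$, then $\gamma(\theta)<0$. Moreover $\gamma(\theta)=\max\{-1,\chi\}$, where $\chi$ is the top Lyapunov exponent of the matrices $\dot\phi(\tilde f_t(\theta),Y_t,\theta)$.
\end{enumerate}
Under \textbf{R1}--\textbf{R3} we therefore have $\Theta_I=\bigcup_{m\ge1}\{\theta:\gamma_m(\theta)<0\}$, and this set is open in $\Theta$.
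\end{theorem}

Thus invertibility, which concerns an infinite horizon and all predictable initial values, is always witnessed at a finite horizon.

\begin{remark}\label{r:const}
Suppose that $k=0$ and that the joint law of $y^{-1}$ and $(y_t)_{t\ge0}$ is absolutely continuous with respect to the product of its marginals. Then it is enough to require (\ref{e:def}) for constant initial values. Indeed, for predictable $X$, the event that the paths from $X$ and from $0$ do not merge exponentially is null under the product law by Fubini's theorem. It is then null under the true law.
\end{remark}

\begin{remark}
Theorem~\ref{t:iff} can be applied to the process whose value at time $t$ is the whole sequence $(y_{t+j})_{j\in\mathbb Z}$. Every function of the data is then predictable, and $E_0$ drops out of (\ref{e:gamma}). So, under \textbf{R1}--\textbf{R3}, the multi-step condition of \cite{bougerol} on $K_0$ is necessary if initial values that depend on the future must also be forgotten.
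\end{remark}

\section{Maximum likelihood estimation on the true region}\label{s:ml}

\subsection{Estimation of the invertibility region}

Although (\ref{e:gamma}) involves the unknown conditional law of the data, this law does not have to be estimated. We group together dates with a similar past, and let each group choose a single starting pair.

Let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer finite partitions of the space of pasts that together generate its Borel $\sigma$-field. We require that $\mathcal P_n$ depends only on the last $\ell_n$ observations, that $\ell_n=o(n)$ and that $|\mathcal P_n|=o(n)$. For real data one may take $\ell_n=\lfloor\frac12\sqrt{\log_2n}\rfloor$ and record the first $\ell_n$ binary digits of $1/(1+e^{-y})$ for each of these observations.

Let $\Pi$ be the projection onto $\F$, applied to each member of a pair, and let $V$ be the set of pairs of vectors in the closed unit ball. Then $K_t^2=\{\Pi(R_tv):v\in V\}$. Set $\hat R_0=0$ and $\hat R_{t+1}=b\hat R_t+M_t+1$. From the sample $y_{-k},\dots,y_{n-1}$ we compute
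\begin{equation}\label{e:hat}
\hat\gamma_{n,m}(\theta)=\frac1n\sum_{D\in\mathcal P_n}\max_{v\in V}\sum_{t=\ell_n}^{n-m}1\{y^{t-1}\in D\}\,\lambda_{m,t}\big(\Pi(\hat R_tv),\theta\big).
\end{equation}
For a tolerance $\delta\in(0,1]$, the estimated region is
\[
\hat\Theta_n=\Big\{\theta\in\Theta:\min_{m\le1/\delta}\hat\gamma_{n,m}(\theta)\le-\delta\Big\}.
\]
With $m=1$ and a separate group for every date, (\ref{e:hat}) would be essentially the statistic of \cite{bgkw}. Using only $o(n)$ groups prevents the maximizer from exploiting the future.

\begin{theorem}\label{t:region}
Let \textbf{R1}--\textbf{R3} hold.
\begin{enumerate}
\item[(i)] For every $m$, $\sup_{\theta\in\Theta}|\hat\gamma_{n,m}(\theta)-\gamma_m(\theta)|\to0$ a.s.
\item[(ii)] For every $\delta$ there is a compact set $\C_\delta\subseteq\Theta_I$ such that, a.s., $\hat\Theta_n\subseteq\C_\delta$ for all large $n$.
\item[(iii)] For every compact $\C\subseteq\Theta_I$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$, a.s., $\C\subseteq\hat\Theta_n$ for all large $n$.
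\end{enumerate}
\end{theorem}

By (ii), no choice of tolerance admits a non-invertible parameter in large samples. By (iii), every invertible parameter is admitted once the tolerance is small enough. The empirical region of \cite{bgkw} has guarantees of the same form, with the one-step contraction region in place of $\Theta_I$.

\subsection{Consistency of the ML estimator}

Let $l(Y_t,f,\theta)$ be the logarithm of the postulated conditional density of $y_t$, and define
\[
\hat L_n(\theta)=n^{-1}\sum_{t=0}^{n-1}l(Y_t,\hat f_t(\theta),\theta),\qquad L(\theta)=E\,l(Y_0,\tilde f_0(\theta),\theta)\quad(\theta\in\Theta_I),
\]
where the filter starts at a fixed point of $\F$. Invertibility at each $\theta$ does not by itself provide the uniform convergence of the filter used by \cite{win}, so we maximize over a grid. Let $\mathbb G_n\subseteq\Theta$ be deterministic finite sets with $\log|\mathbb G_n|=o(n)$ and $\mathrm{dist}(\theta,\mathbb G_n)\to0$ for each $\theta\in\Theta$. A mesh of $e^{-\sqrt n}$ is allowed. Let $\hat\theta_n$ maximize $\hat L_n$ over $\hat\Theta_n\cap\mathbb G_n$, and be arbitrary if this set is empty.

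\begin{description}
\item[L1:] The function $l$ is continuous and $E\sup_{\theta\in\Theta,\,f\in K_0}|l(Y_0,f,\theta)|<\infty$.
\item[L2:] The function $L$ has a unique maximizer $\theta^*$ on $\Theta_I$.
\end{description}

\begin{theorem}\label{t:ml}
Let \textbf{R1}--\textbf{R3}, \textbf{L1} and \textbf{L2} hold. There is $\delta_0>0$ such that $\hat\theta_n\to\theta^*$ a.s.\ for every $\delta\le\delta_0$.
\end{theorem}

The limit $\theta^*$ gives the best Kullback--Leibler fit among all invertible filters of the model. Suppose that the model is correct at $\theta_0\in\Theta_I$, with a stationary predictable true path $f^o_t$. Then $f_t^o-\tilde f_t(\theta_0)$ is stationary and tends to zero, so it vanishes. In that case \textbf{L2} holds with $\theta^*=\theta_0$, provided that no other parameter gives the same conditional density.

\section{Confidence bounds for the true region}\label{s:conf}

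We now restrict the class of filters.
\begin{description}
\item[B:] Condition \textbf{R2} holds with $k=0$ and a constant $M$, and $|f|\le M$ on $\F$.
\end{description}
Then $K_t=\F$, and $\lambda_{m,t}$ takes values in an interval of length $w=1+\log M$.

Let $\beta(j)$ be the $\beta$-mixing coefficients of the data. Let $I$ be the mutual information between $y^{-1}$ and $(y_t)_{t\ge0}$, that is, the Kullback--Leibler divergence of their joint law from the product of its marginals. Fix $\rho\in(0,1)$ and $c_0\ge1/\rho$. We denote by $\mathcal M(\kappa)$ the class of stationary laws with $I\le\kappa$ and $\beta(j)\le c_0\rho^j$ for all $j\ge1$.

For $n\ge20$ put $m=\lceil(\log n)^2\rceil$, $N=\lceil\sqrt n\rceil$ and $B=\lfloor n/(2m)\rfloor$. For $\alpha\in(0,1)$ define
\begin{gather*}
T_n(\theta)=\max_{z_1,\dots,z_N\in\F^2}\ \frac1B\sum_{j=0}^{B-1}\max_{i\le N}\lambda_{m,2jm}(z_i,\theta),\\
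U_n(\theta)=T_n(\theta)+w\bigg\{\frac{4(\kappa+1)}{\log n}+\sqrt{\frac{\log(1/\alpha)}{2B}}\bigg\},\qquad
\hat\Theta^{lo}_\alpha=\{\theta:U_n(\theta)<0\}.
\end{gather*}
Each block may look at its own data, but it must choose its starting pair from a list shared by all blocks. The list is long enough to imitate any use of the past and too short to do asymptotically better.

\begin{theorem}\label{t:conf}
Let \textbf{B} hold and fix $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] For every $n\ge20$ and every law in $\mathcal M(\kappa)$,
\[
P\{\gamma(\theta)>U_n(\theta)\}\le\alpha+nc_0\rho^m.
\]
In particular, $P\{\theta\in\hat\Theta_\alpha^{lo}\}\le\alpha+nc_0\rho^m$ if $\theta\notin\Theta_I$.
\item[(ii)] For every geometrically $\beta$-mixing law with $I<\infty$, $T_n(\theta)\to\gamma(\theta)$ a.s. Suppose in addition that \textbf{R3} holds, that $\theta\in\Theta_I$, and that $\kappa=\kappa_n\le a\log n$ with $a<|\gamma(\theta)|/(4w)$. Then, a.s., $\theta\in\hat\Theta^{lo}_\alpha$ for all large $n$.
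\end{enumerate}
\end{theorem}

Thus $\hat\Theta_\alpha^{lo}$ is a lower confidence set for the true region, pointwise in $\theta$ and uniform over $\mathcal M(\kappa)$. The theorem also removes the tolerance of Section~\ref{s:ml}. Take $\kappa_n=\sqrt{\log n}$ and $\alpha_n=n^{-2}$, and assume \textbf{B}, \textbf{R3}, geometric $\beta$-mixing and $I<\infty$. Part (i), the Borel--Cantelli lemma and the convergence of $T_n$ show that each fixed $\theta$ is a.s.\ classified correctly for all large $n$. This includes boundary points of $\Theta_I$.

\section{Some examples}\label{s:ex}

The three models studied by \cite{bgkw} satisfy our conditions. Below, $\Theta$ is a compact set on which $|\beta|<1$, the data satisfy \textbf{R1} and $E\log^+|y_0|<\infty$, and $C$ is a constant. In each model $|l|\le C\{1+\log(1+|Y_0|)+\log R_0\}$ on $K_0$, so \textbf{L1} holds when $E|y_0|^r<\infty$ for some $r>0$.

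\subsection{Beta-$t$-GARCH model}

The update is $\phi=\omega+\beta f+a(y_t)(v+1)y_t^2f/\{(v-2)f+y_t^2\}$, where $a(y_t)\ge0$ is one of two parameters according to the sign of $y_t$. Let $\omega>0$, $\beta>0$ and $v>2$ on $\Theta$, and take $\F=[\min_\Theta\omega,\infty)$ before translation. The first two derivatives in $f$ are bounded, so \textbf{R2} holds with $M=C(1+y_t^2)$. Condition \textbf{R3} holds because $\dot\phi\ge\beta$.

\subsection{Autoregressive model with time-varying coefficient}

Here $\F=\mathbb R$ and $\phi=\omega+\beta f+\alpha y_{t-1}s(y_t-fy_{t-1})$, with $s(u)=u/\{1+u^2/(v\sigma^2)\}$ and $v,\sigma>0$. The function $s$ and its derivatives are bounded, so \textbf{R2} holds with $M=C(1+|y_{t-1}|^3)$. The derivative $\dot\phi$ is rational in $f$ and tends to $\beta$ at infinity, so \textbf{R3} holds if $\beta\ne0$ on $\Theta$.

\subsection{Fat-tailed location model}

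For $\phi=\omega+\beta f+\alpha s(y_t-f)$ we can take $\F$ to be a compact interval, and \textbf{B} holds. Condition \textbf{R3} holds if $(\alpha,\beta)\ne(0,0)$ on $\Theta$. This model shows that conditional contraction is strictly weaker than contraction of any iterate. It also shows what no test can achieve.

\begin{theorem}\label{t:lower}
For the filter (\ref{e:ex}) on $\F=[-1000,1000]$ there is a $1$-dependent law $P\in\mathcal M(2)$ with the following properties.
\begin{enumerate}
\item[(i)] The filter is invertible under $P$, although for every $m$ the Lipschitz coefficient of its $m$-th iterate is a.s.\ at least $333^m$.
\item[(ii)] Let $\kappa\ge0$. Suppose that a test based on $n$ observations declares invertibility with probability at most $\alpha$ under every $1$-dependent law in $\mathcal M(\kappa)$ for which the filter is not invertible. Then under $P$ it declares invertibility with probability at most
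\[
\alpha+\frac{n(n+1)}{2\lfloor e^\kappa\rfloor}.
\]
\end{enumerate}
\end{theorem}

At this law, the test of Theorem~\ref{t:conf} has power tending to one when $\kappa_n\le a\log n$ for a small $a>0$. When $\kappa_n\ge3\log n$, no valid test has asymptotic power above its level. Letting $\kappa\to\infty$ shows that a test valid under a mixing bound alone has power at most $\alpha$ at $P$, whatever the sample size.

\section{Conclusion}\label{s:end}

For filters that satisfy \textbf{R1}--\textbf{R3}, invertibility is equivalent to conditional contraction. The true region can be approached from inside using stationarity and ergodicity alone, whereas uniform confidence bounds need in general more than mixing. We have not addressed the choice of $\delta$ in a given sample, the cost of the global maximizations, or the limit law of the ML estimator. Forgetting at a slower than exponential rate lies outside our definition of invertibility.

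\appendix
\section{Appendix}

We work on the canonical sequence space $\Omega$, with law $P$ and shift $S$. We use the uniform ergodic theorem of \cite{rao}: ergodic averages of a random continuous function on a compact metric space converge uniformly a.s.\ when its supremum norm is integrable. The first lemma is a uniform version of a martingale argument from sequential decision theory; see \cite{algoet}.

\begin{lemma}\label{l:select}
Let $V'$ be a compact metric space. Let $g$ be a random continuous function on $\Theta\times V'$ that is determined by $y^{r-1}$ for some fixed $r\ge1$ and satisfies $E\sup|g|<\infty$. Put $g_t=g\circ S^t$ and $\bar g(\theta)=E\sup_vE_0g(\theta,v)$.
\begin{enumerate}
\item[(i)] The function $\bar g$ is continuous, and $\bar g(\theta)$ is the supremum of $Eg(\theta,v)$ over predictable $v$. Finite-valued $v$ suffice.
\item[(ii)] Let $\mathcal A_n$ be deterministic sets with $\log|\mathcal A_n|=o(n)$. For $a\in\mathcal A_n$, let $\theta^a$ be deterministic and let $v_t^a$ be predictable at time $t$. Then
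\[
\limsup_{n\to\infty}\max_{a\in\mathcal A_n}\Big\{n^{-1}\sum_{t=0}^{n-1}g_t(\theta^a,v_t^a)-\bar g(\theta^a)\Big\}\le0\quad\text{a.s.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By dominated convergence, $E_0g$ is a.s.\ continuous. Hence so is $G(\theta)=\sup_vE_0g(\theta,v)$, and $\bar g$ is continuous. For predictable $v$ we have $E_0g(\theta,v)\le G(\theta)$. Conversely, let $v$ maximize $E_0g(\theta,\cdot)$ among the first $j$ points of a dense sequence in $V'$, and let $j\to\infty$.

(ii) Let $W_t=\sup|g_t|$, and let $\zeta^a_t$ be $g_t(\theta^a,v_t^a)$ truncated to $[-\tau,\tau]$. Along each residue class modulo $r$, the variables $\zeta_t^a-E_t\zeta_t^a$ are bounded martingale differences. By Azuma's inequality, the probability that $|\sum_{t<n}(\zeta_t^a-E_t\zeta_t^a)|>\epsilon n$ is exponentially small in $n$, uniformly in $a$. A union bound and the Borel--Cantelli lemma show that these sums are a.s.\ $o(n)$ uniformly over $\mathcal A_n$. Moreover,
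\[
g_t(\theta^a,v_t^a)\le(\zeta_t^a-E_t\zeta_t^a)+G(\theta^a)\circ S^t+(W_t-\tau)^++E_t(W_t-\tau)^+.
\]
The averages of $G\circ S^t$ converge uniformly to $\bar g$. The averages of the last two terms converge to $2E(W_0-\tau)^+$, which vanishes as $\tau\to\infty$.
\end{proof}

For $g(\theta,v)=\lambda_{m,0}(\Pi(R_0v),\theta)$ we have $\bar g=\gamma_m$. So $\gamma_m$ is continuous, $\gamma$ is upper semicontinuous, and $\gamma_m(\theta)$ is the supremum of $E\lambda_{m,0}(Z,\theta)$ over predictable $Z\in K_0^2$.

Let $z_t$ be the pair at time $t$ that starts from $z$ at time $0$. For $n\ge m$,
\begin{equation}\label{e:sub}
n\lambda_{n,0}(z,\theta)\le\sum_{t=0}^{n-1}\lambda_{m,t}(z_t,\theta)+r_{n,m},\qquad r_{n,m}=m+\sum_{j=0}^{m-1}\log(M_jM_{n-1-j}).
\end{equation}
To see this, note that $(t-s)\lambda_{t-s,s}(z_s,\theta)$ is subadditive in the interval $[s,t)$. For each $i<m$, split $[0,n)$ into $[0,i)$, blocks of length $m$ and a shorter remainder, and average over $i$. This gives the sum up to $t=n-m$, and each remaining term is at least $-1$. For fixed $m$, $r_{n,m}/n\to0$ a.s.\ and in mean.

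\begin{lemma}\label{l:rate}
Let \textbf{R1} and \textbf{R2} hold, let $\C\subseteq\Theta$ be compact and let $\log|\mathcal A_n|=o(n)$. For $a\in\mathcal A_n$, let $\theta^a\in\C$ be deterministic and let $Z^a\in K_0^2$ be predictable. Then
\[
\limsup_{n\to\infty}\max_{a\in\mathcal A_n}\lambda_{n,0}(Z^a,\theta^a)\le\max_\C\gamma\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
For $c>\max_\C\gamma$, finitely many of the open sets $\{\gamma_m<c\}$ cover $\C$. For each of these $m$, combine (\ref{e:sub}) with Lemma~\ref{l:select}(ii), taking $v^a_t=Z^a_t/R_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}(i)]
Let $\C$ be a compact subset of $\{\gamma<0\}$. For a predictable pair $Z=(X,X')\in K_0^2$ we have $|X_n-X_n'|\le2R_0\exp\{n\lambda_{n,0}(Z,\theta)\}$. Applying Lemma~\ref{l:rate} to one nearly maximizing $(\theta,Z)$ for each $n$ gives
\begin{equation}\label{e:unif}
\sup_{\theta\in\C}\ \sup_{Z}\ E\min\{1,|X_n-X_n'|\}\to0.
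\end{equation}

Fix $\theta\in\C$. Let $f^{(n)}$ be the value at time $0$ of the path started from $0$ at time $-n$. A path started from $0$ at an earlier time is predictable at time $-n$ and lies in $K_{-n}$. By (\ref{e:unif}) and stationarity, $f^{(n)}$ is therefore Cauchy in probability. Its limit $\tilde f_0\in K_0$ is predictable. Since $\phi(f^{(n)},Y_0,\theta)=f^{(n+1)}\circ S$, the sequence $\tilde f_t=\tilde f_0\circ S^t$ solves (\ref{e:filter}).

Let $\hat f_0$ be predictable. For each $s$, apply Lemma~\ref{l:rate} from time $s$, with $\C=\{\theta\}$, to the pair $(\hat f_s1\{\hat f_s\in K_s\},\tilde f_s)$. On the event $\{\hat f_s\in K_s\}$, the left side of (\ref{e:def}) is then at most $\gamma(\theta)$. The union of these events has probability one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}(ii)]
We suppress $\theta$ and proceed in two steps.

\medskip\noindent\textbf{(S1)} \emph{We have $\gamma=\max\{-1,\chi\}$.} We use the averaging method of \cite{fk}, with the non-anticipating measures of \cite{crauel} in place of stationary measures.

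Choose predictable $Z^n\in K_0^2$ with $E\lambda_{n,0}(Z^n)\ge\gamma-1/n$. Let $\mu_n$ be the average over $0\le t<n$ of the laws of $(Z_t^n,S^ty)$ on $\F^2\times\Omega$. Each $\mu_n$ has second marginal $P$ and is carried by $\{z\in K_0^2\}$. So the sequence is tight, and we let $\mu$ be a weak limit point. The map $(z,y)\mapsto(z_1,Sy)$ is continuous and changes $\mu_n$ by at most $2/n$ in total variation. It therefore preserves $\mu$.

Let $h(z,y^{-1})$ and $g(y)$ be bounded and continuous. Since $Z_t^n$ is predictable at time $t$, we have $\int h\,(g-E_0g)\,d\mu_n=0$. This identity passes to $\mu$, because $E_0g$ can be approximated in $L^1(P)$ by bounded continuous functions and all the measures have marginal $P$. Under $\mu$, therefore, $z$ and $y$ are conditionally independent given $y^{-1}$. Hence $\mu$ is the law of $(H(y^{-1},U),y)$ for a measurable $H$ and a uniform variable $U$ independent of $y$.

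For each fixed $u$, the pair $H(y^{-1},u)$ is predictable. Invertibility and Fubini's theorem give $z_t-(\tilde f_t,\tilde f_t)\to0$ a.s.\ under $\mu$. This sequence is stationary under $\mu$, so it is identically zero. Thus $\mu$ is the law of $((\tilde f_0,\tilde f_0),y)$. In particular $\tilde f_t$ solves (\ref{e:filter}) and, being stationary and eventually in $K_t$, it lies in $K_t$ for all $t$.

Taking expectations in (\ref{e:sub}) gives $\gamma\le\int\lambda_{m,0}\,d\mu_n+o(1)$. The function $\lambda_{m,0}$ is continuous on $\F^2\times\Omega$ and dominated by a $P$-integrable function of $y$. Hence
\[
\gamma\le E\lambda_{m,0}(\tilde f_0,\tilde f_0)\le\gamma_m .
\]
By Kingman's theorem and uniform integrability, the middle term converges to $\max\{-1,\chi\}$, and by subadditivity this limit is its infimum. Taking the infimum over $m$ proves (S1).

\medskip\noindent\textbf{(S2)} \emph{We have $\chi<0$.} This is a statement of stable manifold type \citep{ruelle}, which we prove directly. Suppose that $\chi\ge0$. Write $A_t=\dot\phi(\tilde f_t,Y_t)$ and $A_{t,s}=A_{t-1}\cdots A_s$, where $A_{t,t}$ is the identity.

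Almost surely, for every $\epsilon>0$ there is a random $C\ge1$ such that
\begin{equation}\label{e:a}
\|A_{t,s}\|\le Ce^{\chi(t-s)+\epsilon t},\qquad0\le s\le t.
\end{equation}
Indeed, choose $m$ with $E\lambda_{m,0}(\tilde f_0,\tilde f_0)\le\chi+\epsilon/2$ and apply (\ref{e:sub}) on $[s,t)$. By the ergodic theorem, the sum is at most $(\chi+\epsilon/2)(t-s)+o(t)$ uniformly in $s$. The remainder, and the case $t-s<m$, are controlled by $\max_{j<t}\log M_j=o(t)$.

Next we use Proposition 4.2 of \cite{km}. It states that, for an integrable subadditive cocycle $a_t$ over an ergodic shift with $a_t/t\to\chi>-\infty$, almost surely and for every $\epsilon>0$ there are $T_0$ and an infinite set $\mathcal T$ such that
\[
a_t-a_{t-j}\circ S^j\ge(\chi-\epsilon)j,\qquad t\in\mathcal T,\quad T_0\le j\le t.
\]
Apply it to $a_t=\log\|A_{t,0}\|$. Together with $\|A_{t,0}\|\le\|A_{t,T}\|\|A_{T,0}\|$ and (\ref{e:a}), it gives
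\begin{equation}\label{e:b}
\|A_{t,j}\|\le Ce^{-\chi(j-T)+2\epsilon j}\|A_{t,T}\|,\qquad t\in\mathcal T,\quad T_0\le T\le j\le t.
\end{equation}

By invertibility and Fubini's theorem, a.s.\ the path $x_t$ from Lebesgue almost every $x\in\F$ approaches $\tilde f_t$ exponentially. Fix a sample path for which this and the preceding statements hold. For some $c>0$, the compact set
\[
\mathcal E=\{x\in\F:|x_t-\tilde f_t|\le c^{-1}e^{-2ct}\text{ for all }t\ge0\}
\]
has positive measure. By \textbf{R3} and the inverse function theorem, so does its image $\mathcal E_T$ at any time $T$. Take $\epsilon=c/4$, and choose $T\ge T_0$ so large that
\[
M_tc^{-1}e^{-2ct}\le e^{-ct}\ \text{ for }t\ge T,\qquad 2C^2e^{2\epsilon}\sum_{j\ge T}e^{-\epsilon j}\le\tfrac12 .
\]
For $x,x'\in\mathcal E$, put $w_t=x_t-x'_t$ and $\Delta_t=J_t-A_t$. By \textbf{R2}, $\|\Delta_t\|\le e^{-ct}$ for $t\ge T$, and
\begin{equation}\label{e:var}
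w_t=A_{t,T}w_T+\sum_{j=T}^{t-1}A_{t,j+1}\Delta_jw_j .
\end{equation}
Induction on $t$, using (\ref{e:a}) and (\ref{e:var}), gives $|w_t|\le2Ce^{\chi(t-T)+\epsilon t}|w_T|$. Insert this bound and (\ref{e:b}) in (\ref{e:var}). The case $j=t$ of (\ref{e:b}) gives $1/\|A_{t,T}\|\le Ce^{2\epsilon t}$, because $\chi\ge0$. For $t\in\mathcal T$ with $t\ge T$ we obtain
\[
\frac{|A_{t,T}w_T|}{\|A_{t,T}\|}\le Ce^{2\epsilon t}|w_t|+2C^2e^{2\epsilon}\sum_{j\ge T}e^{(3\epsilon-c)j}|w_T|\le\frac{2C}{c}e^{(2\epsilon-2c)t}+\frac{|w_T|}2.
\]
Let $A^*$ be a limit point of $A_{t,T}/\|A_{t,T}\|$ along $\mathcal T$. It does not depend on $x$ or $x'$, so $|A^*u|\le|u|/2$ for all $u\in\mathcal E_T-\mathcal E_T$. By Steinhaus' theorem, this difference set contains a ball around the origin. This contradicts $\|A^*\|=1$ and proves (S2).

The description of $\Theta_I$ follows from (i) and (ii), and $\Theta_I$ is open because each $\gamma_m$ is continuous.
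\end{proof}

\begin{proof}[Proof of Theorem \ref{t:region}]
(i) Let $g(\theta,v)=\lambda_{m,0}(\Pi(R_0v),\theta)$, and let $\varpi_t(\eta)$ be the modulus of continuity of $g_t$ on $\Theta\times V$. The averages of $\varpi_t(\eta)$ converge a.s.\ to $E\varpi_0(\eta)$, which tends to zero with $\eta$. Since $0\le1-\hat R_t/R_t\le b^tR_0$, replacing $\hat R_t$ by $R_t$ changes (\ref{e:hat}) by $o(1)$ uniformly in $\theta$. The same is true of restoring the first $\ell_n$ and the last $m-1$ dates. It thus suffices to consider
\[
\gamma^*_n(\theta)=\max_{v(\cdot)}\ n^{-1}\sum_{t=0}^{n-1}g_t\big(\theta,v(y^{t-1})\big),
\]
where $v(\cdot)$ ranges over the $V$-valued maps that are constant on the cells of $\mathcal P_n$.

For the upper bound, move $\theta$ and the values of $v(\cdot)$ to finite $\eta$-nets. This costs at most $E\varpi_0(2\eta)+o(1)$ and leaves $\exp\{O(|\mathcal P_n|)\}=e^{o(n)}$ candidates. Lemma~\ref{l:select}(ii) and the continuity of $\gamma_m$ give $\limsup_n\sup_\theta(\gamma_n^*-\gamma_m)\le0$ on letting $\eta\to0$.

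For the lower bound, fix $\theta$ and $\epsilon>0$. By Lemma~\ref{l:select}(i) there is a finite-valued predictable $v$ with $Eg(\theta,v)>\gamma_m(\theta)-\epsilon$. The partitions are nested and generate the $\sigma$-field of the past, so we may take $v$ constant on the cells of some $\mathcal P_{n_0}$. It is then admissible for all $n\ge n_0$, and the ergodic theorem gives $\liminf_n\gamma_n^*(\theta)\ge\gamma_m(\theta)-\epsilon$. A finite net in $\Theta$ and the moduli $\varpi_t$ make this bound uniform.

(ii) Take $\C_\delta=\{\theta:\min_{m\le1/\delta}\gamma_m(\theta)\le-\delta/2\}$, and use (i) and Theorem~\ref{t:iff}(i).

(iii) By Theorem~\ref{t:iff}(ii), the open sets $\{\gamma_m<-2/j\}$, $m,j\ge1$, cover $\C$. Take a finite subcover, and let $1/\delta_0$ exceed every $m$ and $j$ that occurs in it. For $\delta\le\delta_0$ we have $\min_{m\le1/\delta}\gamma_m<-2\delta$ on $\C$, and (i) applies.
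\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ml}]
Let $\C\subseteq\Theta_I$ be compact. We first show that $L$ is continuous on $\C$ and that
\begin{equation}\label{e:ulln}
\max_{\theta\in\C\cap\mathbb G_n}|\hat L_n(\theta)-L(\theta)|\to0\quad\text{a.s.}
\end{equation}
Let $l^m(\theta,x)=l(Y_m,x_m,\theta)$, where $x_t$ is the path from $x$ at time $0$. For $|u|\le1$ put
\[
g(\theta,u)=|l^m(\theta,\Pi(R_0u))-l^m(\theta,0)|,\qquad\epsilon_m=\max_\C\bar g.
\]
Let $W_m$ and $\varpi_m(\eta)$ now denote the supremum norm and the modulus of continuity of $l(Y_m,\cdot,\cdot)$ on $K_m\times\Theta$. Their laws do not depend on $m$. For predictable $X\in K_0$ and $X'=0$,
\[
E|l^m(\theta,X)-l^m(\theta,0)|\le E\varpi_m(\eta)+2E\big[W_m1\{|X_m-X_m'|>\eta\}\big].
\]
So $\epsilon_m\to0$ by (\ref{e:unif}), \textbf{L1} and Lemma~\ref{l:select}(i). Taking $X=\tilde f_0(\theta)$ shows that the continuous function $El^m(\cdot,0)$ is within $\epsilon_m$ of $L$ on $\C$. Hence $L$ is continuous there.

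For $t\ge|\hat f_0|$ we have $\hat f_t(\theta)\in K_t$. Apply Lemma~\ref{l:select}(ii) with $\mathcal A_n=\C\cap\mathbb G_n$, taking $u_t=\hat f_t(\theta)/R_t$ for these $t$ and $u_t=0$ before. A bounded number of terms at either end of the sample is negligible, so
\[
\limsup_n\max_{\theta\in\C\cap\mathbb G_n}\Big|\hat L_n(\theta)-n^{-1}\sum_{t=0}^{n-1}l^m(\theta,0)\circ S^t\Big|\le\epsilon_m .
\]
The uniform ergodic theorem now bounds the upper limit in (\ref{e:ulln}) by $2\epsilon_m$, which proves (\ref{e:ulln}).

Since $\Theta_I$ is open, it contains a compact neighbourhood of $\theta^*$ in $\Theta$. Take $\delta_0$ from Theorem~\ref{t:region}(iii) for this neighbourhood, and let $\delta\le\delta_0$. For large $n$, the set $\hat\Theta_n$ lies in $\C_\delta$ and contains grid points that converge to $\theta^*$. By (\ref{e:ulln}) on $\C_\delta$, every limit point of $\hat\theta_n$ has likelihood at least $L(\theta^*)$. It equals $\theta^*$ by \textbf{L2}.
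\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conf}]
Write $\lambda(z)=\lambda_{m,0}(z,\theta)$, which depends on the data only through $y_+=(y_t)_{t\ge0}$. Let $\Gamma_n=\max_{z_1,\dots,z_N}E\max_i\lambda(z_i)$. We claim that
\begin{equation}\label{e:cover}
\gamma(\theta)\le\gamma_m(\theta)\le\Gamma_n+4w(I+1)/\log n .
\end{equation}
The proof uses the random coding idea of rate distortion theory \citep[Chapter 10]{ct}.

Let $Z$ be predictable with law $\nu$. Its mutual information with $y_+$ is at most $I$. So $(Z,y_+)$ has a density $q$ with respect to the product of its marginals, and $E\log^+q\le I+1/e$ because $-q\log q\le1/e$. Draw $Z_1,\dots,Z_N$ from $\nu$, independently of each other and of the data. For a real $x$, put $s=\nu\{z:\lambda(z)>x\}$, a function of $y_+$. Then
\begin{align*}
P\{\lambda(Z)>x\mid y_+\}&\le\min\{1,s\sqrt N\}+P\{q>\sqrt N\mid y_+\},\\
P\{\max_i\lambda(Z_i)>x\mid y_+\}&\ge1-e^{-Ns}\ge\min\{1,s\sqrt N\}-e^{-\sqrt N},
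\end{align*}
where the last step uses concavity in $s$. By Markov's inequality, the first unconditional probability exceeds the second by at most
\[
e^{-\sqrt N}+\frac{2(I+1/e)}{\log N}\le\frac{2(I+1)}{\log N}\le\frac{4(I+1)}{\log n}.
\]
Integrate over $x\in[-1,\log M]$, use $E\max_i\lambda(Z_i)\le\Gamma_n$, and take the supremum over $Z$. This proves (\ref{e:cover}).

(i) The joint law of the $B$ blocks is within $(B-1)\beta(m)\le nc_0\rho^m$ in total variation of the law of independent blocks \citep{yu}. Apply Hoeffding's inequality to a list that attains $\Gamma_n$. Outside an event of probability at most $\alpha+nc_0\rho^m$, we get $T_n\ge\Gamma_n-w\sqrt{\log(1/\alpha)/(2B)}$. With (\ref{e:cover}) this gives the first assertion. The second follows from Theorem~\ref{t:iff}(i).

(ii) Give pairs the maximum norm. By \textbf{B}, each $J_t$ with $t<m$ is $M^m$-Lipschitz in $z$. Their product is then $mM^{2m}$-Lipschitz, and $\lambda$ is $e^mM^{2m}$-Lipschitz. For fixed $\epsilon>0$, the functions $\max_i\lambda(z_i)$ can thus be approximated uniformly within $\epsilon$ using $\exp\{O(Nm)\}$ lists. The comparison with independent blocks, Hoeffding's inequality and a union bound give
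\[
P\{|T_n-\Gamma_n|>3\epsilon\}\le\exp\{O(Nm)-2B\epsilon^2/w^2\}+n\beta(m).
\]
This is summable because $Nm=o(B)$, so $T_n-\Gamma_n\to0$ a.s.

Since $N\le\lceil e^{\sqrt m}\rceil$, we may apply Lemma~\ref{l:rate} to a maximizing list of this size for each block length $m$. With Fatou's lemma, this gives $\limsup_n\Gamma_n\le\gamma(\theta)$. By (\ref{e:cover}), $\liminf_n\Gamma_n\ge\gamma(\theta)$. Hence $T_n\to\gamma(\theta)$ a.s. Under the additional assumptions, $\gamma(\theta)<0$ by Theorem~\ref{t:iff}(ii), and $\limsup_nU_n\le\gamma(\theta)+4wa<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Here $\phi(f,y)=1000\{\psi(y-f)-0.4\}$. We have $\psi(0.5)=0.4$ and $\psi'>1/3$ on $[0.5,0.6]$. So there is a function $u:[0,1]\to[0.5,0.6]$ with $1000\{\psi(u(x))-0.4\}=x$ and $0<u'<0.003$. For a law $\nu$ on $[0,1]$, let $\xi_t$ be i.i.d.\ with law $\nu$, and let $P_\nu$ be the law of
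\[
y_t=\xi_t+u(\xi_{t+1})\in[0,2].
\]
This process is $1$-dependent. Its past and future are conditionally independent given $\xi_0$, so $I$ is at most the mutual information between $\xi_0$ and $y^{-1}$. Also $\phi(\xi_t,y_t)=\xi_{t+1}$ and $|\dot\phi(\xi_t,y_t)|>333$, which gives the bound on the Lipschitz coefficients.

If $|f|\ge12$ and $y\in[0,2]$, then $|\psi(y-f)|\le0.1$, so $\phi(f,y)\in D=[-500,-300]$. On $D$ we have $|\dot\phi|\le1000/300^2<1/2$. Backward iteration therefore gives a stationary predictable solution $\tilde f_t\in D$. It attracts exponentially every path that leaves $(-12,12)$.

(i) Let $P=P_\nu$ with $\nu$ uniform. We first bound $I$. The map from $(\xi_{-n},\dots,\xi_0)$ to $(y_{-n},\dots,y_{-1},\xi_0)$ is triangular with unit Jacobian. Hence $n$ consecutive observations have a joint density at most one. Moreover, given $y_{-n},\dots,y_{-1}$, the variable $\xi_0$ is uniform on the set $H_n$ of those $x_0\in[0,1]$ for which the recursion $x_{-j}=y_{-j}-u(x_{-j+1})$ stays in $[0,1]$ for $j\le n$. As $u'<1/2$, the set $H_n$ contains the interval centred at $\xi_0$ with radius
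\[
r=\inf_{j\ge0}2^j\min\{\xi_{-j},1-\xi_{-j}\}.
\]
A union bound gives $P\{2r<s\}\le2s$. The mutual information between $\xi_0$ and $(y_{-n},\dots,y_{-1})$ is therefore
\[
E\log\frac1{\mathrm{Leb}(H_n)}\le E\log\frac1{2r}\le1+\log2.
\]
Letting $n\to\infty$ shows that $P\in\mathcal M(2)$.

Now fix a constant initial value. For $|\hat f_{t+1}|<12$ we need $|\psi(y_t-\hat f_t)-0.4|<0.012$, and hence $y_t-\hat f_t\in(0.4,0.6)\cup(1.8,2.2)$. Since $\hat f_t$ depends only on earlier observations, the vectors $(y_0,\dots,y_{n-1})$ for which this holds at all $t<n$ have Lebesgue measure at most $0.6^n$. Their probability is at most $0.6^n$ too, so the path leaves $(-12,12)$ a.s. Finite mutual information implies the absolute continuity required in Remark~\ref{r:const}. The filter is therefore invertible.

(ii) Let $Q=\lfloor e^\kappa\rfloor$, and let $\nu$ be the empirical measure of points $a_1,\dots,a_Q\in[0,1]$. The entropy of $\xi_0$ is at most $\log Q$, so $P_\nu\in\mathcal M(\kappa)$. With probability at least $1/Q$, the path from $a_1$ equals $\xi_t$ for all $t$, while the path from $-400$ stays in $D$. So the filter is not invertible under $P_\nu$, and the test declares invertibility with probability at most $\alpha$.

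This bound still holds when $a_1,\dots,a_Q$ are drawn independently and uniformly. Then $\xi_t=a_{i_t}$, with independent uniform indices $i_t$. The sample $y_0,\dots,y_{n-1}$ depends only on $\xi_0,\dots,\xi_n$. Given that $i_0,\dots,i_n$ are distinct, it has exactly its law under $P$. The indices fail to be distinct with probability at most $n(n+1)/(2Q)$, which proves the bound.
\end{proof}

\end{document}
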